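\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\hs}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Residual Proof of the Full Multigrid Estimate for
Symmetric Elliptic Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of Xie's error estimate
for the full multigrid method for symmetric elliptic eigenvalue problems. The
idea is to follow the residual instead of the eigenfunction error. One
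eigenfunction expansion and the triangle inequality then replace the a priori
theory of Ritz approximations. The hypotheses are the original ones: the spaces
are nested and gain at most a factor $\beta$ in accuracy per level, the linear
solver contracts by $\theta$, and the number $p$ of corrections per level
satisfies $\beta\gamma^p<1$. We can take $\gamma=\theta+6\eta_a^2(H)/g$, where
$\eta_a(H)$ measures the coarse space and $g$ is a spectral gap of the continuous
problem. For any simple eigenvalue, we obtain the original estimate for the
original algorithm. For an eigenvalue of multiplicity $q$, the same estimate
holds for the distance to the span of the $q$ discrete eigenfunctions when $q$
functions are corrected together. If only the lowest one is corrected, we obtain
the optimal order without the factor $\gamma^p$.
\end{abstract}

\section{Introduction}

A multigrid cycle reduces the error of a discrete elliptic boundary value problem
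by a mesh independent factor, at a cost proportional to the number of unknowns.
Combined with nested iteration, it reaches the accuracy of the discretization at a
cost of the same order \cite{BankDupont,Hackbusch}.

The multilevel correction method \cite{LinXie,Xie_JCP} carries this efficiency
over to eigenvalue problems. A correction consists of a source problem on a fine
space, followed by an eigenvalue problem on a coarse space $V_H$ enlarged by the
computed solution. Xie \cite{Xie} (see also \cite{ChenXieXu}) showed that it is
enough to reduce the error of each source problem by a fixed factor $\theta$.
With $p$ corrections on each of $n$ levels and refinement index $\beta$, the main
result \cite[Theorem 3.2]{Xie} states that
\begin{equation}\label{Goal}
\|\bar u_{h_n}-u_{h_n}\|_a\le C\frac{\gamma^p}{1-\beta\gamma^p}\,\delta_{h_n}(\lambda),
\qquad
|\bar\lambda_{h_n}-\lambda_{h_n}|\le C\delta_{h_n}^2(\lambda)
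\end{equation}
whenever $\beta\gamma^p<1$. Here $(\lambda_{h_n},u_{h_n})$ is the computed pair,
$(\bar\lambda_{h_n},\bar u_{h_n})$ is the finite element eigenpair,
$\delta_{h_n}(\lambda)$ is the best approximation error of the eigenspace, and
\begin{equation}\label{Gamma_Xie}
\gamma=\theta+(1+2\theta)C_i\eta_a(H)+(1+\theta)C_i^2\eta_a^2(H)
\end{equation}
with an unspecified mesh independent constant $C_i$.

The proof in \cite{Xie} rests on three estimates quoted from the theory of
Babu\v{s}ka and Osborn \cite{BabuskaOsborn}: quasi-optimality of Ritz vectors with
constant $1+O(\eta_a(H))$, a bound of their $L^2$ error by their energy error, and
a bound of the eigenvalue error. Three corresponding inequalities are carried
through the iteration, and the discrete eigenfunctions of consecutive levels are
compared. The most elementary treatments known to us are
\cite{HeEtAl,XuXieZhang,DangEtAl}. They work with explicit Ritz estimates, derived
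from an identity of Strang and Fix in terms of gaps of the discrete spectra, and
then apply these estimates to the correction step. In this way
\cite[Theorem 3.2]{XuXieZhang} gives (\ref{Goal}), assuming that the gaps are
uniformly bounded below, and \cite{DangEtAl} gives the rate $O(\eta_a^2(H))$ for
exact linear solves.

The aim of this paper is to prove (\ref{Goal}) without passing through those Ritz
estimates. The initial error of the linear solver is exactly the residual of the
current Ritz pair, so we take this residual as the quantity to be reduced. A
change of the Ritz vector enters the residual only after multiplication by
$\eta_a(H)$. A crude bound for this change therefore suffices, and the resulting
term is absorbed on the left hand side. No auxiliary hypothesis has to be
propagated, no discrete eigenfunctions of different levels are compared, and no
discrete gap is assumed. Apart from the spectral theorem, we quote only the
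min-max principle.

The tools are classical. Lemma \ref{Residual_Lemma} is a form of the $\sin\Theta$
theorem of Davis and Kahan \cite{DavisKahan}, combined with the Aubin--Nitsche
argument, and we prove it in full. Measuring eigenfunction errors by source
problems whose data are the discrete eigenfunctions is familiar from a posteriori
analysis \cite{DaiXuZhou,GrubisicOvall}. Sums of squares over a group of
eigenfunctions appear in \cite{GrubisicOvall,Gallistl,HeEtAl}, and the simultaneous
correction of several functions appears, for example, in \cite{HeEtAl,DangEtAl}.
The final geometric series is the usual one of nested iteration. Our contribution
is the residual contraction in Theorem \ref{Step_Theorem} and its use across the
levels.

The paper is arranged as follows. Section 2 fixes the notation and proves the only
lemma. Section 3 describes the algorithm and proves (\ref{Goal}). Section 4
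contains two complements which are not used in that proof, and Section 5 closes
with some remarks.

\section{Finite element method and the residual}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $V=H_0^1(\Omega)$, and
\[
a(u,v)=\int_\Omega(\nabla u\cdot\mathcal A\nabla v+\phi uv)\,dx,\qquad
b(u,v)=\int_\Omega uv\,dx,
\]
where $\mathcal A$ is symmetric, bounded and uniformly positive definite, and
$\phi\ge0$ is bounded. The associated norms are $\|\cdot\|_a$ and $\|\cdot\|_b$, and
$\dist_a$ is the distance in $\|\cdot\|_a$. We use only that $(V,a)$ is a Hilbert
space embedded densely and compactly in $(L^2(\Omega),b)$.

Fix a coarse finite element space $V_H\subset V$. We call $W$ \emph{admissible} if
$W=V$, or if $W$ is a finite dimensional space with $V_H\subseteq W\subset V$.
The eigenpairs (Ritz pairs) on $W$ are the solutions in $\mathbb R\times W$ of
\begin{equation}\label{Ritz}
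a(u_{j,W},v)=\lambda_{j,W}\,b(u_{j,W},v),\qquad\forall v\in W,
\end{equation}
where $0<\lambda_{1,W}\le\lambda_{2,W}\le\cdots$ and the $u_{j,W}$ are
$b$-orthonormal. We put $\mu_{j,W}=1/\lambda_{j,W}$, and $\mu_{j,W}=0$ for
$j>\dim W$. For $W=V$ we write $\lambda_j$, $\mu_j$ and $u_j$. If
$(\bar\lambda,\bar u)$ is an eigenpair on an admissible space $U$, expanding the
squares gives
\begin{equation}\label{Rayleigh}
\|u\|_a^2-\bar\lambda=\|u-\bar u\|_a^2-\bar\lambda\|u-\bar u\|_b^2
\qquad\text{for } u\in U,\ \|u\|_b=1.
\end{equation}

Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$, and set
\[
\eta=\eta_a(H)=\sup_{\|f\|_b=1}\dist_a(Tf,V_H).
\]
Let $P_W$ be the $a$-orthogonal projection onto $W$ and $T_W=P_WT$. On
$L^2(\Omega)$ the operator $T_W$ is compact, selfadjoint and nonnegative, and
$T_Wu_{j,W}=\mu_{j,W}u_{j,W}$.

Let $W\subseteq U$ be admissible. Since $T_U-T_W=(I-P_W)T_U=P_U(I-P_W)T$, we have
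\begin{equation}\label{Approx}
\|(T_U-T_W)f\|_a=\dist_a(T_Uf,W)\le\|(T-T_W)f\|_a\le\eta\|f\|_b .
\end{equation}
The function $r=(T_U-T_W)f$ is $a$-orthogonal to $W$. Hence
$\|r\|_b^2=a((T-T_W)r,r)\le\eta\|r\|_b\|r\|_a$, that is,
\begin{equation}\label{Duality}
\|(T_U-T_W)f\|_b\le\eta\|(T_U-T_W)f\|_a .
\end{equation}
In particular, $T-T_W$ has norm at most $\eta^2$ on $L^2(\Omega)$. By the min-max
principle, the $j$-th largest eigenvalues of two compact nonnegative operators
differ by at most the norm of their difference, and $\lambda_{j,W}$ does not
increase when $W$ is enlarged. Therefore
\begin{equation}\label{MinMax}
\mu_j-\eta^2\le\mu_{j,W}\le\mu_{j,U}\le\mu_j,\qquad j\ge1.
\end{equation}

Now fix any eigenvalue $\lambda$, with multiplicity $q$ and index set
$J=\{j:\lambda_j=\lambda\}=\{i,\dots,i+q-1\}$. Let $M(\lambda)$ be the set of its
eigenfunctions with $\|w\|_b=1$. For a finite element space $V_h$, define
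\[
\delta_h(\lambda)=\sup_{w\in M(\lambda)}\dist_a(w,V_h),\qquad
g=\min_{l\notin J}\Big|\frac1{\lambda_l}-\frac1\lambda\Big|,\qquad
\kappa=\frac{2\eta^2}{g}.
\]
\emph{We assume from now on that $\kappa\le1/3$.} In the main theorem this is a
consequence of $\beta\gamma^p<1$. Then $\eta^2\le g/6<1/(6\lambda)$. By
(\ref{MinMax}), the eigenpairs with indices in $J$ exist on every admissible
space, and any two admissible spaces $W,U$ satisfy
\begin{equation}\label{Gap}
\lambda_{j,W}\le\tfrac65\lambda\le\eta^{-2},\qquad
|\mu_{l,U}-\mu_{j,W}|\ge g-\eta^2\ge\tfrac34g,\qquad j\in J,\ l\notin J.
\end{equation}

Let $E_W$ be the $b$-orthogonal projection onto $M_W=\spn\{u_{j,W}:j\in J\}$. For
finite rank operators $A:L^2(\Omega)\to V$ we use the Hilbert--Schmidt norms
$\hs{A}_*=(\sum_l\|Af_l\|_*^2)^{1/2}$, $*\in\{a,b\}$, which do not depend on the
$b$-orthonormal basis $\{f_l\}$ of $L^2(\Omega)$. The \emph{residual} of $W$ in
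$U\supseteq W$ is
\[
\rho_U(W)=\hs{(T_U-T_W)E_W}_a
=\Big(\sum_{j\in J}\|T_Uu_{j,W}-\mu_{j,W}u_{j,W}\|_a^2\Big)^{1/2}.
\]

\begin{lemma}\label{Residual_Lemma}
Let $\kappa\le1/3$, and let $W\subseteq U$ be admissible. Then
\begin{equation}\label{Projection_Bound}
\eta\,\hs{E_W-E_U}_b\le\kappa\,\rho_U(W).
\end{equation}
Moreover, for $u=u_{j,W}$ with $j\in J$ and $r=(T_U-T_W)u$, there is $\bar u\in M_U$
with $\|\bar u\|_b=1$ and
\begin{equation}\label{Function_Bound}
\|u-\bar u\|_a\le\frac2g\|r\|_a,\qquad \|u-\bar u\|_b\le\frac{2\eta}{g}\|r\|_a.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=\sum_lc_lu_{l,U}$. Then $r=\sum_l(\mu_{l,U}-\mu_{j,W})c_lu_{l,U}$, while
$z=u-E_Uu=\sum_{l\notin J}c_lu_{l,U}$. These sums are orthogonal for both $a$ and
$b$. So (\ref{Gap}) and (\ref{Duality}) give
\[
\|z\|_a\le\varepsilon,\qquad\|z\|_b\le\frac4{3g}\|r\|_b\le\eta\varepsilon,
\qquad\text{where }\varepsilon=\frac4{3g}\|r\|_a .
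\]
Since $4\sqrt2/3<2$, the estimate (\ref{Projection_Bound}) follows from
\[
\hs{E_W-E_U}_b^2=2q-2\tr(E_UE_W)=2\sum_{j\in J}\|u_{j,W}-E_Uu_{j,W}\|_b^2 .
\]
To normalize, write $E_Uu=c\bar u$ with $\bar u\in M_U$, $\|\bar u\|_b=1$ and
$0\le c\le1$. Then $1-c\le\|z\|_b\le\eta\varepsilon$, and $\eta\|\bar u\|_a\le1$ by
(\ref{Gap}). The splitting $u-\bar u=z-(1-c)\bar u$ is orthogonal for both forms.
Thus $\|u-\bar u\|_a\le\sqrt2\,\varepsilon$ and
$\|u-\bar u\|_b\le\sqrt2\,\eta\varepsilon$, which proves (\ref{Function_Bound}).
\end{proof}

\section{Full multigrid algorithm and its error estimate}

We consider finite element spaces and a number $\beta>1$ such that
\begin{equation}\label{Levels}
V_H\subseteq V_{h_1}\subset\cdots\subset V_{h_n}\subset V,\qquad
\delta_{h_{k-1}}(\lambda)\le\beta\,\delta_{h_k}(\lambda),\quad k=2,\dots,n.
\end{equation}
In \cite[(3.3)]{Xie} the last relation is assumed with equality.

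\subsection{One correction step}

Every iterate of the method is a Ritz pair of some admissible space. It is
therefore convenient to regard a correction as a map between such spaces.

\begin{algorithm}[One correction step]\label{Step}
Let $U=V_{h_k}$, and let the Ritz pairs $(\lambda_{j,W},u_{j,W})$, $j\in J$, of an
admissible space $W\subseteq U$ be given.
\begin{enumerate}
\item For $j\in J$, let $\widehat u_j\in U$ denote the solution of
\[
a(\widehat u_j,v)=\lambda_{j,W}\,b(u_{j,W},v),\qquad\forall v\in U.
\]
Starting from $u_{j,W}$, compute by multigrid, or by any other method, a function
$\widetilde u_j\in U$ with
\begin{equation}\label{Solver}
\|\widehat u_j-\widetilde u_j\|_a\le\theta\|\widehat u_j-u_{j,W}\|_a .
\end{equation}
\item Set $W'=V_H+\spn\{\widetilde u_j:j\in J\}$ and compute the Ritz pairs
$(\lambda_{j,W'},u_{j,W'})$, $j\in J$.
\end{enumerate}
\end{algorithm}

For $q=1$ this is \cite[Algorithm 3.1]{Xie} with the solver hypothesis made there.
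That paper leaves implicit which Ritz pair is retained. We retain the one with the
index of $\lambda$; by (\ref{MinMax}) and (\ref{Gap}), it is the one whose
reciprocal Ritz value is closest to $1/\lambda$.

\begin{theorem}\label{Step_Theorem}
If $\kappa\le1/3$, the output of Algorithm \ref{Step} satisfies
\begin{equation}\label{Contraction}
\rho_U(W')\le\frac{\theta+\kappa}{1-\kappa}\,\rho_U(W).
\end{equation}
\end{theorem}

\begin{proof}
We have $\widehat u_j=\lambda_{j,W}T_Uu_{j,W}$, $u_{j,W}=\lambda_{j,W}T_Wu_{j,W}$ and
$\widetilde u_j\in W'$. Dividing (\ref{Solver}) by $\lambda_{j,W}$, we get
\begin{equation}\label{Old_Data}
\|(T_U-T_{W'})u_{j,W}\|_a=\dist_a(T_Uu_{j,W},W')\le\theta\|(T_U-T_W)u_{j,W}\|_a .
\end{equation}
Now apply $T_U-T_{W'}$ to
\[
E_{W'}=E_W+(E_U-E_W)+(E_{W'}-E_U)
\]
and take the norm $\hs{\cdot}_a$. The first term is bounded by (\ref{Old_Data}), and
the other two by (\ref{Approx}) and (\ref{Projection_Bound}). This yields
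\[
\rho_U(W')\le\theta\rho_U(W)+\kappa\rho_U(W)+\kappa\rho_U(W'),
\]
which is (\ref{Contraction}).
\end{proof}

\subsection{Full multigrid method}

\begin{algorithm}[Full multigrid scheme]\label{FMG}\leavevmode
\begin{enumerate}
\item Set $W_1=V_{h_1}$ and compute its Ritz pairs with indices in $J$.
\item For $k=2,\dots,n$, start from $W_{k-1}$, apply Algorithm \ref{Step} $p$ times
with $U=V_{h_k}$, and call the last space $W_k$.
\end{enumerate}
The output is $(\lambda_{j,h_n},u_{j,h_n})=(\lambda_{j,W_n},u_{j,W_n})$, $j\in J$.
\end{algorithm}

We compare the output with the finite element eigenvalues
$\bar\lambda_{j,h_n}=\lambda_{j,V_{h_n}}$, $j\in J$, and with the span
$M_{h_n}=M_{V_{h_n}}$ of the corresponding eigenfunctions.

\begin{theorem}\label{Main_Theorem}
Assume (\ref{Levels}), and assume (\ref{Solver}) in every correction step. Let
$p\ge1$ and $\gamma$ satisfy
\begin{equation}\label{Condition}
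\gamma\ge\theta+\frac{6\eta_a^2(H)}{g},\qquad\beta\gamma^p<1,
\end{equation}
and put $C_\lambda=3\sqrt q/(\lambda g)$. Then for each $j\in J$ there is
$\bar u\in M_{h_n}$ with $\|\bar u\|_b=1$ such that the output of Algorithm
\ref{FMG} satisfies
\begin{align}
\|\bar u-u_{j,h_n}\|_a&\le
\beta C_\lambda\frac{\gamma^p}{1-\beta\gamma^p}\,\delta_{h_n}(\lambda),
\label{Main_Function}\\
0\le\lambda_{j,h_n}-\bar\lambda_{j,h_n}\le\lambda_{j,h_n}-\lambda&\le
\Big(\frac{C_\lambda}{1-\beta\gamma^p}\Big)^2\delta_{h_n}^2(\lambda).
\label{Main_Value}
\end{align}
If $\lambda$ is simple, $\bar u$ is the normalized finite element eigenfunction,
taken with the appropriate sign.
\end{theorem}

\begin{proof}
By (\ref{Condition}) we have $\theta+3\kappa\le\gamma<1$. Hence $\kappa<1/3$ and
$\theta+\kappa\le\gamma-2\kappa\le(1-\kappa)^2\gamma$, so the factor in
(\ref{Contraction}) is at most $(1-\kappa)\gamma$.

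Put $R_k=\rho_V(W_k)$ and $R_0=0$. Fix $k$ and let $U=V_{h_k}$. We claim that
\begin{equation}\label{Algebraic}
\rho_U(W_k)\le(1-\kappa)\gamma^pR_{k-1}.
\end{equation}
For $k=1$ both sides vanish. For $k\ge2$, apply Theorem \ref{Step_Theorem} $p$ times
and note that $\rho_U(W_{k-1})\le R_{k-1}$ by (\ref{Approx}). Next, write
\[
(T-T_{W_k})E_{W_k}=(T_U-T_{W_k})E_{W_k}+(T-T_U)E_V+(T-T_U)(E_{W_k}-E_V).
\]
Since $Tu_j=u_j/\lambda$ for $j\in J$, the estimates (\ref{Algebraic}),
(\ref{Approx}) and (\ref{Projection_Bound}) give
\[
R_k\le(1-\kappa)\gamma^pR_{k-1}+\frac{\sqrt q}{\lambda}\,\delta_{h_k}(\lambda)
+\kappa R_k .
\]
Thus $R_k\le\gamma^pR_{k-1}+\frac g2C_\lambda\delta_{h_k}(\lambda)$. Iterating and
using (\ref{Levels}), we obtain
\begin{equation}\label{Total}
\frac2gR_k\le C_\lambda\sum_{l=1}^k(\beta\gamma^p)^{k-l}\,\delta_{h_k}(\lambda)
\le\frac{C_\lambda}{1-\beta\gamma^p}\,\delta_{h_k}(\lambda).
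\end{equation}

It remains to pass from residuals to errors. Lemma \ref{Residual_Lemma} for
$W_n\subseteq V_{h_n}$ and (\ref{Algebraic}) give
$\|\bar u-u_{j,h_n}\|_a\le\frac2g\gamma^pR_{n-1}$. With (\ref{Total}) and
(\ref{Levels}), this is (\ref{Main_Function}). The same lemma for $W_n\subset V$
gives $w\in M(\lambda)$ with $\|w-u_{j,h_n}\|_a\le\frac2gR_n$, so that
$\lambda_{j,h_n}-\lambda\le(\frac2gR_n)^2$ by (\ref{Rayleigh}). Now
(\ref{Main_Value}) follows from (\ref{Total}) and (\ref{MinMax}).
\end{proof}

\begin{remark}
The number (\ref{Gamma_Xie}) satisfies the first inequality in (\ref{Condition})
for every $C_i\ge\sqrt{6/g}$. So for a simple eigenvalue of any index, Theorem
\ref{Main_Theorem} gives (\ref{Goal}) for the algorithm of \cite{Xie}, with explicit
constants and with no restriction on $H$ beyond $\beta\gamma^p<1$. As in the proof
in \cite{Xie}, the constant of the eigenvalue estimate depends on
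$(1-\beta\gamma^p)^{-1}$.
\end{remark}

\begin{remark}\label{Multiple_Remark}
The analysis in \cite{Xie} does not address multiplicity. It uses
$\|\bar u_{h_k}-\bar u_{h_{k-1}}\|_a\le C\delta_{h_k}(\lambda)$. For $q>1$ this does
not follow from the estimates quoted there, since the two discrete eigenfunctions
may approximate different elements of $M(\lambda)$. For $q>1$ we therefore
understand $\bar u_{h_n}$, as is customary, as a normalized element of $M_{h_n}$. We
do not claim convergence to an individual discrete eigenfunction in that case.
\end{remark}

The count of the computational work is that of \cite[Theorem 3.3]{Xie}. Let $p$ and
$q$ be fixed and $N_k=\dim V_{h_k}=O(\beta^{d(k-n)}N_n)$. Suppose that the first
eigenvalue problem costs $O(K_1)$, and that a correction on level $k$ costs
$O(N_k)$ for the linear solves and the assembly, and $O(K_H)$ for the small
eigenvalue problem. Since $\sum_kN_k=O(N_n)$ and $n=O(\log N_n)$, the total is
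$O(N_n+K_H\log N_n+K_1)$.

\section{Two complements}

\subsection{The energy error of one correction step}

The proof above bypasses the a priori Ritz estimates and the one step result
\cite[Theorem 3.1]{Xie}. For a simple eigenvalue and the iterates of Algorithm
\ref{FMG}, they can be recovered from Lemma \ref{Residual_Lemma}. In this
subsection $C$ depends only on $\lambda_1$, $\lambda$ and $g$.

\begin{proposition}\label{Energy_Proposition}
Let $q=1$ and $\kappa\le1/3$, and let $W\subseteq U$ be admissible. Let
$(\bar\lambda,\bar u)$ be the $i$-th eigenpair on $U$, and choose the sign of
$u=u_{i,W}$ so that $b(u,\bar u)\ge0$. Then $e=\bar u-u$ and
$f=\bar\lambda\bar u-\lambda_{i,W}u$ satisfy
\begin{gather*}
\|e\|_a\le(1+C\eta)\dist_a(\bar u,W),\\
\|e\|_b+\|f\|_b\le C\eta\|e\|_a,\qquad
0\le\lambda_{i,W}-\bar\lambda\le\|e\|_a^2 .
\end{gather*}
\end{proposition}

\begin{proof}
The last assertion follows from (\ref{MinMax}) and (\ref{Rayleigh}). Let
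$\rho=\rho_U(W)\le\eta$ and
$D=\dist_a(\bar u,W)=\bar\lambda\|(T_U-T_W)\bar u\|_a$. By (\ref{Approx}) and
(\ref{Function_Bound}), $\rho\le D/\lambda+\eta\|e\|_b\le D/\lambda+\kappa\rho$. Hence
$\rho\le CD$. Using (\ref{Function_Bound}) again, we get $\|e\|_b\le C\eta D$ and
$\lambda_{i,W}-\bar\lambda\le C\rho^2\le C\eta D$, and therefore
$\|f\|_b\le C\eta D$. The second assertion follows from $D\le\|e\|_a$. The first
follows from $e=(I-P_W)\bar u+T_Wf$ and $\|T_Wf\|_a\le\lambda_1^{-1/2}\|f\|_b$.
\end{proof}

In Algorithm \ref{Step} we have $\bar u-\widehat u_i=T_Uf$. As in \cite{Xie},
(\ref{Solver}) and the triangle inequality then give
$\|\bar u-\widetilde u_i\|_a\le(\theta+(1+\theta)C\eta)\|e\|_a$. By Proposition
\ref{Energy_Proposition} for $W'$, the new energy error is at most
$(1+C\eta)(\theta+(1+\theta)C\eta)\|e\|_a$. This factor is (\ref{Gamma_Xie}) with
$C_i=C$.

\subsection{Correcting one function for a multiple eigenvalue}

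For $q>1$ one may still run the algorithm of \cite{Xie} with a single function. We
do this for the lowest index $i=\min J$, so that $W'=V_H+\spn\{\widetilde u_i\}$ in
each step.

\begin{proposition}\label{Single_Proposition}
Under the hypotheses of Theorem \ref{Main_Theorem}, let only the pair with index
$i=\min J$ be corrected. Then there is $\bar u\in M_{h_n}$ with $\|\bar u\|_b=1$ and
\[
\|\bar u-u_{i,h_n}\|_a\le\Delta,\quad
0\le\lambda_{i,h_n}-\bar\lambda_{i,h_n}\le\Delta^2,\quad\text{where }
\Delta=\frac{3p}{\lambda g}\,\frac{\delta_{h_n}(\lambda)}{1-\beta\gamma^p}.
\]
\end{proposition}

\begin{proof}
For a finite dimensional admissible $W$, put $u=u_{i,W}$, $B=T-T_W$ and
$\sigma(W)=\|Bu\|_a$. We first show that
\begin{equation}\label{Lowest}
(1-\kappa)\,\sigma(W)\le\|Bw\|_a,\qquad\forall w\in M(\lambda).
\end{equation}
Let $t=\mu_i-\mu_{i,W}\ge0$, $z=u-E_Vu$ and $y=w-E_Ww$. We have $Bu=(T-\mu_{i,W})u$
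and $Bw=(\mu_i-T_W)w$. Expand $u$ in the eigenfunctions of $T$, and $w$ in those of
$T_W$, including its kernel. By (\ref{Gap}),
\[
\|z\|_b\le\frac4{3g}\|Bu\|_b,\qquad\|y\|_b\le\frac4{3g}\|Bw\|_b\le\kappa .
\]
Note that $\|Bv\|_a^2=b(Bv,v)$, and that $\mu_i-\mu_{j,W}\ge t$ for $j\in J$. With
(\ref{Duality}) we find
\begin{align*}
\|Bu\|_a^2&=b(Bu,E_Vu)+b(Bu,z)\le t+\kappa\|Bu\|_a^2,\\
\|Bw\|_a^2&=b(Bw,E_Ww)+b(Bw,y)\ge(1-\kappa^2)t-\kappa\|Bw\|_a^2 .
\end{align*}
Hence $(1-\kappa)^2\|Bu\|_a^2\le(1-\kappa)t\le\|Bw\|_a^2$, which is (\ref{Lowest}).

Consider a step from $W$ to $W'$ in $U=V_{h_k}$. By (\ref{Function_Bound}) there is
$w\in M(\lambda)$ with $\eta\|w-u\|_b\le\kappa\sigma(W)$. Write
\[
(T-T_{W'})w=(T_U-T_{W'})u+(T_U-T_{W'})(w-u)+(T-T_U)w .
\]
Then (\ref{Lowest}) for $W'$, (\ref{Old_Data}) for $j=i$, and (\ref{Approx}) give
$(1-\kappa)\sigma(W')\le(\theta+\kappa)\sigma(W)+\delta_{h_k}(\lambda)/\lambda$.
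After $p$ steps,
\[
\sigma(W_k)\le\gamma^p\sigma(W_{k-1})+\frac{3p}{2\lambda}\,\delta_{h_k}(\lambda).
\]
Also $\sigma(W_1)\le\frac3{2\lambda}\delta_{h_1}(\lambda)$ by (\ref{Lowest}). Summing
as in (\ref{Total}), we get $\frac2g\sigma(W_n)\le\Delta$. The first assertion follows
from (\ref{Function_Bound}) with $U=V_{h_n}$ and (\ref{Approx}). The second follows
from (\ref{Function_Bound}) with $U=V$, (\ref{Rayleigh}) and (\ref{MinMax}).
\end{proof}

For fixed $p$ and $\theta>0$ we have $\gamma^p\ge\theta^p$, so these bounds have the
form (\ref{Goal}) with a mesh independent constant, in the sense of Remark
\ref{Multiple_Remark}. Unlike (\ref{Main_Function}), they assert no decay as $p$
grows.

\section{Concluding remarks}

We have derived the full multigrid estimate from one residual bound and two
triangle inequalities, one for a correction step and one for a change of level.
The linear solver enters only through (\ref{Solver}), so it may be nonlinear and
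may change from step to step. The spaces enter only through $\eta_a(H)$ and
(\ref{Levels}). The proof therefore applies unchanged to other nested conforming
discretizations of symmetric coercive problems with compact solution operator,
provided that (\ref{Levels}), (\ref{Solver}) and (\ref{Condition}) hold.

\end{document}
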